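# A Short Proof of Nonmanipulable Bayesian Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stewart (2009) proposed a likelihood test for an expert who forecasts a sequence of binary outcomes. With probability one under the tester's prior, an uninformed expert fails the test, whatever her strategy, and an informed expert passes unless the tester's own squared forecast errors have a finite sum. I give an elementary proof of this theorem for every prior and every randomized strategy. The proof applies the identity $\left(\frac{a+b}{2}\right)^2=ab+\left(\frac{a-b}{2}\right)^2$ to two forecasts and then adds the probabilities of disjoint events. It uses no martingale theorems, Hellinger integrals, logarithms, or calculus.

## 1 Introduction

A forecaster who knows nothing about a stochastic process can be hard to tell apart from one who knows its law. Under general conditions, a sequential test that accepts correct forecasts of every process can also be passed by strategic randomization (Olszewski and Sandroni (2008), Shmaya (2008)). Stewart (2009, 2011) showed how a tester with a prior over processes can escape this conclusion. She makes forecasts of her own, and requires the expert both to disagree with her persistently and to achieve a higher likelihood. Under the prior, an uninformed expert almost surely fails. An informed expert fails only if the tester learns the true probabilities quickly on her own.

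This paper gives a short proof of that theorem in its original setting of binary outcomes. The idea is to introduce a third forecaster who always splits the difference. Suppose that two forecasters put the chance of rain at $0.8$ and $0.4$, so that the third says $0.6$. If it rains, the square of her likelihood is $0.36$, while the product of theirs is $0.32$. If it stays dry, the figures are $0.16$ and $0.12$. She comes out ahead by the same amount either way, and her advantage compounds over time.

Now consider a history along which the first two have disagreed a great deal, and on which the incorrect forecaster has done at least as well as the correct one. The third forecaster must assign this history far more than its true probability. Since she has only one unit of probability to distribute, such histories are rare. Both halves of the theorem follow.

For completeness, I also give a brief proof of Stewart's companion result that, for every prior, the processes on which an informed expert can fail with positive probability form a topologically small set. The main proof does not depend on it.

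## 2 Related literature

Propositions 1 and 2 and Corollary 1 below are due to Stewart (2009), whose numbering I keep. The contribution here lies in the proofs. Related likelihood tests appear in Al-Najjar and Weinstein (2008), Kavaler and Smorodinsky (2019), and Pomatto (2021).

The probabilistic fact behind Proposition 1, labeled $(*)$ below, is a version of the singularity criterion of Kakutani (1948) and of its extension to dependent outcomes by Kabanov, Liptser, and Shiryaev (1977). Stewart proves it by normalizing the square root of the likelihood ratio. He applies the martingale convergence theorem twice, bounds the normalizing factors by solving a maximization problem, and compares an infinite product with a series.

The shortest earlier route that I know goes through the work of Vovk (1987, 2009) on the agreement of successful forecasters; see especially Vovk (2023, Theorem 5.1), which is stated for positive forecasts. I take from this work the idea of a third forecaster who outperforms the other two. Vovk's forecaster uses the normalized geometric mean, and her advantage is a product of reciprocal Hellinger integrals. To reach Proposition 1 from there, one bounds this product using Hellinger distances, compares those distances with squared differences of forecasts, applies Ville's (1939) martingale inequality, and attends to forecasts of zero. With the arithmetic mean there is nothing to normalize, the squared difference appears exactly, and zeros need no separate treatment.

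The arithmetic mean also has precedents. Dawid and Vovk (2009, Lemma 1) use it for quadratic loss, though for likelihoods they use geometric means. As I recall, Shen, Uspensky, and Vereshchagin (2017) use it, with the concavity of the logarithm, to treat independent trials whose probabilities are bounded away from $0$ and $1$. Finally, summing over the first histories at which something happens is the standard device behind the inequalities of Kraft and Ville. Here it takes one sentence and is carried out directly.

## 3 The test

Let $\Omega=\{0,1\}^{\mathbb N}$, with the product topology, and give the set $\Delta(\Omega)$ of Borel probability distributions the weak\* topology. For $\omega\in\Omega$, write $\omega^t=(\omega_1,\dots,\omega_t)$. I identify a finite history $h$ with the event that $\omega$ begins with $h$, and write $P[h]$ for its probability under $P$.

A *forecasting rule* $p$ assigns a distribution on $\{0,1\}$ to each finite history. Along $\omega$, let $p_t$ denote the forecast made after $\omega^{t-1}$. The rule *generates* the distribution $P$ defined by

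$$P[\omega^t]=p_1(\omega_1)\cdots p_t(\omega_t).$$

Conversely, every distribution is generated by its one-step conditional probabilities. These can be fixed arbitrarily, say at $1/2$, after histories of probability zero.

The tester has a prior $\mu$ on $\Delta(\Omega)$. Let $\Pr_\mu$ denote probability when $P$ is drawn from $\mu$ and then $\omega$ is drawn from $P$. The marginal distribution of $\omega$ is $\bar P=\int P\,d\mu(P)$, and the tester forecasts with the rule $\bar p$ of $\bar P$.

Before each outcome $\omega_t$, the expert reports a forecast $r_t$. A *true* expert knows $P$ and follows its rule $p$. A *false* expert knows only $\mu$. Her strategy $\sigma$ specifies a lottery over forecasts as a measurable function of past outcomes and her own past forecasts. A pure strategy is simply a forecasting rule.

The expert's score is

$$S_t=\frac{r_1(\omega_1)\cdots r_t(\omega_t)}{\bar P[\omega^t]}.$$

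By convention she passes if some denominator is zero, an event of $\Pr_\mu$-probability zero. Otherwise she passes if and only if

1. $\liminf_{t} S_t>1$, and
2. $\sum_t (r_t(1)-\bar p_t(1))^2=\infty$.

## 4 Properties of the test

The probability that the tester learns the truth quickly is

$$\varepsilon=\Pr\nolimits_\mu\Big(\sum_t (p_t(1)-\bar p_t(1))^2<\infty\Big).$$

**Proposition 1.** *For every prior $\mu$, (i) a true expert passes with $\mu$-probability $1-\varepsilon$, and (ii) a false expert using any strategy $\sigma$ passes with $(\mu,\sigma)$-probability $0$.*

*Proof.* Let $p$ and $q$ be any two forecasting rules, generating $P$ and $Q$, and put $\delta_t=p_t(1)-q_t(1)$. We first show that, $P$-almost surely,

$$\sum_t\delta_t^2=\infty\quad\Longrightarrow\quad \frac{Q[\omega^t]}{P[\omega^t]}\to0. \tag{$*$}$$

Let $M$ be the distribution generated by the rule $m=(p+q)/2$. For either outcome $x$ we have $p_t(x)-q_t(x)=\pm\delta_t$ and $p_t(x)q_t(x)\le1$, so

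$$m_t(x)^2=p_t(x)q_t(x)+\frac{\delta_t^2}{4}\ \ge\ p_t(x)q_t(x)\Big(1+\frac{\delta_t^2}{4}\Big). \tag{1}$$

For a history $h$ of length $t$, let $D(h)=\delta_1^2+\dots+\delta_t^2$. Multiplying (1) along $h$, and using $\prod(1+a_s)\ge\sum a_s$ for nonnegative $a_s$, gives

$$M[h]^2\ \ge\ \tfrac14\,P[h]\,Q[h]\,D(h). \tag{2}$$

Fix $c,n>0$, and call $h$ *misleading* if $Q[h]\ge cP[h]$ and $D(h)\ge n$. By (2), a misleading history satisfies $P[h]\le 2M[h]/\sqrt{cn}$. The misleading histories with no shorter misleading initial segment are disjoint events, so their $M$-probabilities sum to at most $1$. Hence

$$P(\omega^t\text{ is misleading for some }t)\ \le\ \frac{2}{\sqrt{cn}}. \tag{3}$$

If $\sum_t\delta_t^2=\infty$ and $Q[\omega^t]\ge cP[\omega^t]$ infinitely often, then some $\omega^t$ is misleading no matter how large $n$ is. By (3), this event has $P$-probability zero. Taking $c=1,\frac12,\frac13,\dots$ proves $(*)$.

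(i) For each $P$, apply $(*)$ with $q=\bar p$. The ratio in $(*)$ is the reciprocal of the true expert's score. Thus, $P$-almost surely, she passes whenever condition 2 holds. Now average over $P$. Up to a $\Pr_\mu$-null event, she passes exactly when condition 2 holds, which has probability $1-\varepsilon$.

(ii) Suppose first that the false expert uses a pure strategy $r$. Since $\omega$ has distribution $\bar P$, apply $(*)$ to the pair $(\bar p,r)$. Almost surely, either condition 2 fails or $S_t\to0$, so she fails the test.

A general strategy $\sigma$ can be implemented, as in Aumann (1964), by drawing independent uniform variables $u_1,u_2,\dots$ in advance, independently of $(P,\omega)$. In period $t$, take $r_t(1)$ to be the $u_t$-quantile of the lottery that $\sigma$ prescribes. Given $(u_t)$, the strategy is pure and $\omega$ still has distribution $\bar P$. By Fubini's theorem, she passes with probability zero. $\square$

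The next result shows that the failure of true experts is also exceptional in the sense of Baire category. Its proof uses the same late perturbation of forecasts as that of Stewart, who follows Feinberg and Stewart (2008).

**Proposition 2.** *Fix a forecasting rule $q$. The set of distributions $P$ under which $p_t(1)-q_t(1)\to0$ with positive probability is category I.*

*Proof.* Let $g_t(P)=P(|p_t(1)-q_t(1)|>1/4)$, and let $U_n$ be the set of $P$ such that $g_t(P)>1-1/n$ for some $t\ge n$.

The set $U_n$ is open. Indeed, writing $q(h)$ for the probability that $q$ assigns to outcome $1$ after $h$, the number $g_t(P)$ is the sum of $P[h]$ over those histories of length $t-1$ for which

$$\big|P[h1]-q(h)P[h]\big|>P[h]/4.$$

Probabilities of finite histories are continuous in $P$ and the inequality is strict, so $g_t$ is lower semicontinuous.

The set $U_n$ is also dense. Given $P$ and $t\ge n$, alter its rule in period $t$ alone, placing probability $1$ on an outcome to which $q$ gives at most $1/2$. The new distribution has $g_t=1$. It agrees with $P$ on histories shorter than $t$, and so converges to $P$ as $t\to\infty$.

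The complement of $\bigcap_nU_n$ is therefore category I. For $P\in\bigcap_nU_n$, the event that $|p_t(1)-q_t(1)|>1/4$ for some $t\ge n$ has probability greater than $1-1/n$. These events decrease in $n$, so all have probability $1$. Hence the difference almost surely does not tend to zero. $\square$

**Corollary 1.** *For every prior $\mu$, the distributions $P$ under which a true expert fails with positive probability form a category I set.*

*Proof.* Take $q=\bar p$ in Proposition 2. Outside a category I set of distributions $P$, condition 2 holds $P$-almost surely. The proof of Proposition 1(i) then shows that the true expert passes $P$-almost surely. $\square$

## 5 Example

Suppose that the prior draws independent fair signs $\xi_t=\pm1$. Given the signs, outcomes are independent, with

$$p_t(1)=\frac12+\frac{\xi_t}{2\sqrt t}.$$

Then $\bar P$ is the law of a fair coin, and the tester's squared error in period $t$ is $1/(4t)$. Her errors vanish, but their squares have an infinite sum, so $\varepsilon=0$ and the test almost surely reaches the right verdict. A false expert can easily satisfy condition 2, for instance by guessing the signs. By $(*)$, doing so almost surely drives her score to zero.

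## 6 Discussion

Inequality (3) also applies to a tester who stops. Fix $n>0$, and wait until the cumulative squared difference between the expert's forecasts and the tester's first reaches $n$. Pass the expert if her score then exceeds $1$. Fail her otherwise, or if that time never comes. A wrong verdict at the stopping time requires a history that is misleading with $c=1$. So, under the prior, a false expert passes with probability at most $2/\sqrt n$, and a true expert fails with probability at most $\varepsilon+2/\sqrt n$. Kavaler and Smorodinsky (2019, Section 6) obtain a related finite-time result using active supermartingales.

The Hellinger method retains two advantages. It gives sharper bounds than (3), and it extends directly to larger outcome sets, whereas (1) uses the fact that two binary forecasts differ by the same amount on both outcomes. Stewart's theorem is stated for binary outcomes and concerns only the limit, so neither advantage is needed to prove it.
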